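# The Cubic Price of Batch Clipping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van Dijk, Nguyen, Nguyen and Nguyen generalize DP-SGD by running an arbitrary algorithm on each batch and clipping only its output. With shuffling, $E$ epochs of this batch clipping are $G_{\mu\sqrt g}$-DP for groups of size $g$, where $\mu=\sqrt E/\sigma$. We ask how much data such a mechanism needs in order to learn. For agnostic learning of $e^n$ hypotheses to accuracy $\alpha$, the worst-case answer is
$$\Theta\!\left(\frac{n^3}{\alpha^2\mu^2\ln n}\right)$$
samples, optimized over the algorithm, the model dimension, the batch size and the number of epochs. The exponential mechanism gives the same privacy guarantee with a number of samples linear in $n$. The cause is a barrier on the batch size. A batch of $O(n/\alpha^2)$ samples can solve the problem alone, yet polynomially many batches cannot communicate a solution unless each is almost quadratically large. Letting the batch size diminish during the epoch reduces the cost to nearly quadratic in $n$, which is optimal for one epoch up to a factor $\ln n$.

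**Scope:** The results concern sample complexity for $\mu\le1$. They ignore running time, and the constants are not optimized.

## 1 Introduction

DP-SGD [2] protects training data by clipping every gradient and adding Gaussian noise to the sum. Van Dijk et al. [1] observed that the privacy analysis does not need the clipped vectors to be gradients. A round of their framework takes $m$ disjoint sets of $s$ samples and releases
$$\bar U=\sum_{h=1}^m\big[\mathcal A(w,\{\xi_i\}_{i\in S_h})\big]_C+\mathcal N\big(0,(2C\sigma)^2\mathbf I\big).\tag{1}$$
Here $[x]_C=x/\max\{1,\|x\|/C\}$, the current model is $w$, and $\mathcal A$ is any algorithm. Individual clipping is the case $s=1$, and *batch clipping* is the case $m=1$. For batch clipping with shuffling they prove a $G_{\sqrt{gE}/\sigma}$-DP guarantee.

This guarantee depends on neither $\mathcal A$ nor $s$, so both can be chosen for utility alone. What does the best choice achieve, and how large must a batch be?

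We study the basic task of competing with the best of $K=e^n$ classifiers up to error $\alpha$. There is a natural guess. A batch of $O(n/\alpha^2)$ samples finds a good classifier by itself, and $O(n/\mu^2)$ noisy rounds can transmit the name of a classifier. This suggests that $n^2/(\alpha^2\mu^2)$ samples suffice. The guess fails because different batches find different good classifiers, and no batch can send more than a few bits about its own.

Our contributions are as follows.

**A Batch Size Barrier:** Even when a single batch suffices for learning, the number of batches must be exponential in $n^2/(\alpha^2s)$. An algorithm matches this up to the constant in the exponent. Optimizing over $s$ determines the sample complexity up to a constant factor. The barrier also holds for $s$-wise statistical queries.

**More Epochs Do Not Help:** The transcript of any number of reshuffled epochs is within bounded Kullback–Leibler divergence of a run in which every round receives new data. The bound depends only on $E/\sigma^2$.

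**Diminishing Batch Sizes:** Only the first few bits of the answer need very large batches. A schedule of shrinking batches keeps the privacy guarantee and saves a factor $n/\ln^2n$ in data.

| Mechanism | Epochs | Guarantee | Samples $N$ |
|---|---|---|---|
| Batch clipping | any | $G_{\mu\sqrt g}$, all $g$ | $\Theta\big(n^3/(\alpha^2\mu^2\ln n)\big)$ |
| General clipping (1), best $m$ | one | $G_\mu$, $g=1$ | $\Theta\big(n^{5/2}/(\alpha^2\mu\ln n)\big)$ |
| Batch clipping, varying batch sizes | one | $G_{\mu\sqrt g}$, all $g$ | $\Omega\big(n^2/(\alpha^2\mu^2)\big)$ and $O\big(n^2\ln n/(\alpha^2\mu^2)\big)$ |
| Exponential mechanism [4] | – | $G_{\mu\sqrt g}$, all $g$ | $O\big(n/\alpha^2+n/(\alpha\mu^2)\big)$ |

*Table 1: Worst-case sample complexity over classes of $K=e^n$ hypotheses. The second row assumes $\alpha\ge K^{-1/16}$. The last row is known and is included for comparison.*

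**Outline:** Section 2 discusses earlier work. Section 3 fixes the model, and Section 4 collects background. Section 5 explains the argument and states the theorems, which are proved in Appendices A–D.

## 2 Related Work

A round of batch clipping resembles an $s$-wise statistical query. Feldman and Ghazi [5] separate $s$-wise from $(s+1)$-wise queries. Steinhardt, Valiant and Wager [6] show that parities stay hard for parties who hold a small constant fraction of the required samples and can send little. Shamir [7] and Ullman [8] prove lower bounds for finding a biased coordinate under information constraints and under local privacy. These lower bounds all concern batches of size $O(n/\alpha^2)$. Combined with counting bits, such bounds give at most a quadratic lower bound on $N$. Ours applies to batches far larger than the sample complexity of the problem.

Ghazi, Kumar and Manurangsi [9] use correlated sampling to make users with many samples agree on a hypothesis. Bun et al. [10] give a replicable learner for finite classes with about $n^2/\alpha^2$ samples. Running it on each batch and taking a noisy vote gives a cubic upper bound, so that part of Table 1 is essentially known, apart from the factor $\ln n$. They also prove a nearly quadratic lower bound for replicable learners. It does not apply here, since the mechanism (1) need not be replicable.

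Lemma A.3 is a variant of the Poisson matching lemma of Li and Anantharam [11]. Leeman and Manurangsi [12] use the related idea of creating a gap around the winner in private selection.

Blanc [13] shows that queries with few output bits on random subsamples resist overfitting. Theorem 5.5 is a statement of this kind for Gaussian releases and for the dependent batches of a shuffle. Its proof uses the information method of Russo and Zou [14] and a swap as in Erlingsson et al. [15]. Ertan and van Dijk [16] lower bound the noise that shuffled DP-SGD needs for privacy, whereas we fix the noise and bound the data.

## 3 Algorithmic Framework

The data set consists of $N$ independent samples from a distribution $P$ on examples $(x,b)$ with labels $b\in\{-1,1\}$. We assume that $ms$ divides $N$. There are $E\ge1$ epochs and $T=EN/(ms)$ rounds.

**Sampling Strategies:** *Shuffling* cuts a new uniform permutation of the data into batches in each epoch. *Subsampling* draws an independent uniform batch in each round.

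**Update Algorithm:** Put $a=1/(2\sigma)$. Dividing (1) by $2C\sigma$ gives
$$Y_t=a\sum_{h=1}^m\varphi_t(z_{t,h})+Z_t,\qquad Z_t\sim\mathcal N(0,\mathbf I_D),\tag{2}$$
where $z_{t,h}$ is a tuple of $s$ samples and $\varphi_t$ takes values in the unit ball of $\mathbb R^D$. The dimension $D$ is arbitrary. The map $\varphi_t$ may depend on $t$, on $Y_{<t}$, and on coins independent of the data and the sampler. Thus the server may broadcast any model computed from earlier updates. As in (1), the algorithm keeps no unnoised state between rounds and does not see the sampler's coins.

**Learning:** Write $\operatorname{err}(f)=\Pr_P[f(x)\ne b]$, and write $\operatorname{err}_z(f)$ for the empirical error on a batch $z$.

**Definition 3.1.** A *$\mu$-learner* for a class $\mathcal H$ is a mechanism (2) with $E/\sigma^2\le\mu^2$, together with a classifier $\hat f$ computed from its transcript and coins. For every $P$, with probability at least $2/3$, it must satisfy
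$$\operatorname{err}(\hat f)\le\min_{f\in\mathcal H}\operatorname{err}(f)+\alpha .$$
The classifier $\hat f$ need not belong to $\mathcal H$.

Throughout, $0<\alpha\le1/8$ and $0<\mu\le1$, so $\sigma\ge1$ and $a\le 1/2$. We put $n=\ln K$ for $K=|\mathcal H|$ and assume that $K$ exceeds an absolute constant. All implicit constants are absolute.

## 4 Background

Let $G_\nu$ be the trade-off function of $\mathcal N(0,1)$ against $\mathcal N(\nu,1)$. Adaptive composition adds the squares of the parameters $\nu$ [3].

Fix the permutations of a batch clipping run. Replacing $g$ records affects at most $gE$ rounds and moves each of their means by at most $1/\sigma$. This gives the $G_{\sqrt{gE}/\sigma}$ guarantee of [1]. The same argument applies when the batches have different, predetermined sizes.

The condition $E/\sigma^2\le\mu^2$ loses only a constant, even when the permutations are hidden. To see this, mark $g=N/s$ records, and let $\varphi_t$ be $1$ on batches containing a mark and $-1$ otherwise. Without marks, $\sum_tY_t$ is Gaussian with variance $T$. The marks raise its mean by at least $(1-1/e)T/\sigma$, which forces a divergence of at least $(1-1/e)^2T/(2\sigma^2)$. A $G_{\mu\sqrt g}$ guarantee allows only $\mu^2g/2$. If that guarantee holds for every $\mathcal A$, then $E/\sigma^2\le3\mu^2$.

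For the last row of Table 1, note that the trade-off function of pure $\varepsilon$-DP is piecewise linear with its corner at $1/(1+e^\varepsilon)$. It lies above $G_{\sqrt{8\varepsilon}}$, whose fixed point is at most $e^{-\varepsilon}/2$. Hence the learner of [4] with $\varepsilon=\mu^2/8$ is $G_{\mu\sqrt g}$-DP for every $g$.

Besides the inequalities of Pinsker, Hoeffding and McDiarmid, we use three standard facts.

* **Maximal correlation [17].** Let $\rho^2(A;B)$ be the least number such that $\operatorname{Var}\mathbb E[\psi(B)\mid A]\le\rho^2\operatorname{Var}\psi(B)$ for all $\psi$. For independent pairs $(A_i,B_i)$, we have $\rho^2((A_i)_i;(B_i)_i)=\max_i\rho^2(A_i;B_i)$.
* **Hypercontractivity [18].** The Ornstein–Uhlenbeck operator with correlation $1/\sqrt3$ is a contraction from $L^2$ to $L^4$ of the standard Gaussian measure.
* **Change of measure.** We have $\mathbb E_PF\le\mathrm{KL}(P\|Q)+\ln\mathbb E_Qe^F$, and for every event $\mathcal E$,
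$$P(\mathcal E)\ln\frac1{Q(\mathcal E)}\le\mathrm{KL}(P\|Q)+\ln2.\tag{3}$$

## 5 Sample Complexity Analysis

The hard instance gives every hypothesis a random quality on a ladder of levels. Each level is $e^\lambda$ times rarer than the one below it, and adjacent levels are close. Among the hypotheses that appear to a batch to be on a given level, almost all are then lucky ones from slightly lower levels. This does little harm to that batch, because slightly lower is still good enough. But the next batch has different lucky hypotheses. We show that, as a result, every fixed bounded statistic of a batch has an expectation that barely depends on the instance.

**Definition 5.1.** Let $\mathcal H_K$ consist of the coordinate functions $x\mapsto x_i$ on $\{-1,1\}^K$. For $\theta\in[-1,1]^K$, define $P_\theta$ by taking $b,bx_1,\dots,bx_K$ to be independent signs with means $0,\theta_1,\dots,\theta_K$. For $2\le\lambda\le n/2$, put
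$$J=\Big\lfloor\frac n{2\lambda}\Big\rfloor,\qquad\Delta=\frac{4\alpha}J\le\frac{16\alpha\lambda}n.$$
The *ladder prior* draws the $\theta_i$ independently, with $\Pr[\theta_i=j\Delta]=p_j\propto e^{-\lambda|j|}$ for integers $|j|\le J$.

**Theorem 5.2 (Barrier).** Let
$$\lambda=\min\Big\{\frac n2,\ \frac{n^2}{1024\,\alpha^2s}\Big\}.\tag{4}$$
Every batch clipping $\mu$-learner for $\mathcal H_K$ with batch size $s$ satisfies
$$\frac Ns=\Omega\left(\frac1{\mu^2}\max\Big\{n,\ \frac{e^{\lambda/2}}{\min\{1,\alpha^2s\}}\Big\}\right).$$
This holds for shuffling and for subsampling, with any number of epochs.

In particular, batches of size $O(n/\alpha^2)$ require $K^{\Omega(1)}$ samples.

**Theorem 5.3 (Matching Learner).** There is a constant $c_0$ such that, for every $s\ge c_0n/\alpha^2$, every class of $K$ hypotheses has a batch clipping $\mu$-learner with batch size $s$, one shuffled epoch, and
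$$\frac Ns=O\left(\frac{n+e^{128\,n^2/(\alpha^2s)}}{\mu^2}\right).$$

**Corollary 5.4.** The worst-case sample complexity of batch clipping with shuffling, over classes of $K$ hypotheses, is $\Theta\big(n^3/(\alpha^2\mu^2\ln n)\big)$.

The next theorem lets us treat many epochs. The *fresh run* of a mechanism uses the same maps $\varphi_t$, but draws new samples from $P$ in every round.

**Theorem 5.5 (Reuse of Data).** For batch clipping with $\sigma\ge1$, under shuffling or subsampling,
$$\mathrm{KL}(\text{transcript}\,\|\,\text{transcript of the fresh run})\le2\big(e^{32E/\sigma^2}-1\big).$$

Two changes to the mechanism lower the exponent of $n$.

**Theorem 5.6 (General Clipping).** Let $\alpha\ge K^{-1/16}$. With one shuffled epoch and the best choice of $s$ and $m$, the worst-case sample complexity is $\Theta\big(n^{5/2}/(\alpha^2\mu\ln n)\big)$.

**Theorem 5.7 (Diminishing Batch Sizes).** Consider one shuffled epoch of batch clipping with arbitrary predetermined batch sizes $s_1,\dots,s_T$. Every class of $K$ hypotheses has such a $\mu$-learner with $N=O\big(n^2\ln n/(\alpha^2\mu^2)\big)$. Every such learner for $\mathcal H_K$ has $N=\Omega\big(n^2/(\alpha^2\mu^2)\big)$.

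The barrier does not depend on Gaussian noise. An *$s$-wise statistical query* of tolerance $\tau$ returns $\mathbb E_{P^s}\psi$ up to error $\tau$, for a chosen function $\psi$ with values in $[-1,1]$.

**Theorem 5.8.** Suppose that (4) gives $\lambda\ge2$. Learning $\mathcal H_K$ to accuracy $\alpha$, with probability $2/3$, from $q$ such queries requires $q/\tau^2=\Omega(e^{\lambda/2})$.

## 6 Conclusion

The freedom to clip the output of any algorithm makes every finite class learnable with polynomially many samples in $n$. With a fixed batch size, the price is cubic up to a factor $\ln n$, and no optimizer or number of epochs avoids it. The $\sqrt g$ guarantee is not the cause, since the exponential mechanism has it too. Diminishing batch sizes recover almost a full factor $n$.

We leave open the factor $\ln n$ in Theorem 5.7, the extension of Theorem 5.6 to many epochs, and the sample complexity when the noise is calibrated to amplified privacy for $g=1$ only.

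## Appendix A: Helpful Lemmas

The first two lemmas serve the lower bounds. The first says that a noisy round reveals no more than one Hilbert-valued expectation.

**Lemma A.1.** Let $\sigma\ge1$. There is a map $\Psi$ from the unit ball of $\mathbb R^D$ to the unit ball of a separable Hilbert space with the following property. For random vectors $u,u'$ in the unit ball and an independent standard Gaussian $Z$,
$$\mathrm{KL}(au+Z\,\|\,au'+Z)\le\frac2{\sigma^2}\,\|\mathbb E\Psi(u)-\mathbb E\Psi(u')\|^2 .$$

**Lemma A.2.** Let $\theta$ follow the ladder prior and let $z\sim P_\theta^s$. For every map $\psi$ into the unit ball of a Hilbert space,
$$\mathbb E_\theta\big\|\mathbb E[\psi(z)\mid\theta]-\mathbb E\psi(z)\big\|^2\le\rho_s^2:=\min\big\{1,\ 8e^{-\lambda}(e^{2s\Delta^2}-1)\big\}.$$

The remaining lemmas serve the upper bounds. Fix $\beta>0$ and an integer $L$. Draw public independent $\mathrm{Exp}(1)$ *clocks* $V_{r,f}$ for all *seeds* $r\in\{0,1\}^L$ and all $f\in\mathcal H$. The *true winner* $(r^*,f^*)$ minimizes $V_{r,f}\,e^{\beta\operatorname{err}(f)}$. The *winner of a batch $z$ under a prefix* minimizes $V_{r,f}\,e^{\beta\operatorname{err}_z(f)}$ among the pairs whose seed starts with that prefix.

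**Lemma A.3.** The law of $f^*$ is proportional to $e^{-\beta\operatorname{err}(f)}$. Let $z\sim P^s$ and $0\le k\le L$. The winner of $z$ under the first $k$ bits of $r^*$ differs from $(r^*,f^*)$ with probability at most
$$2^{-k}\sqrt{e^{2\beta^2/s}-1}.$$
The probability is over both $z$ and the clocks.

**Lemma A.4.** Let $\sigma=1/\mu$. Apply a fixed map $\varphi$ to $q$ independent batches, in $q/m$ rounds of (2), and divide the sum of the outputs by $aq$. The result is within $\eta$ of $\mathbb E\varphi$ in all $D$ coordinates, except with probability at most
$$\frac4{q\eta^2}+2D\,e^{-qm\eta^2\mu^2/32}.$$

### A.1 Proof of Lemma A.1

Let $L_v(y)=\exp(\langle v,y\rangle-\|v\|^2/2)$, and take norms with respect to the standard Gaussian measure. Relative to that measure, the two laws have densities $A=\mathbb EL_{au}$ and $B=\mathbb EL_{au'}$.

Since $\|1/L_v\|_2^2=e^{3\|v\|^2}$, Jensen's inequality gives $\|1/B\|_2\le e^{3a^2/2}$. Bounding KL by the $\chi^2$ divergence and applying Cauchy–Schwarz,
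$$\mathrm{KL}\le\big\|(A-B)^2/B\big\|_1\le e^{3a^2/2}\,\|A-B\|_4^2 .$$

Define $\Psi(u)=(L_{\sqrt3au}-1)/\sqrt{e^{3a^2}-1}$. It lies in the unit ball of $L^2$, because $\|L_v-1\|_2^2=e^{\|v\|^2}-1$. The Ornstein–Uhlenbeck operator with correlation $1/\sqrt3$ maps $L_{\sqrt3v}$ to $L_v$. Hypercontractivity therefore gives
$$\|A-B\|_4^2\le(e^{3a^2}-1)\,\|\mathbb E\Psi(u)-\mathbb E\Psi(u')\|_2^2 .$$
For $a\le1/2$ we have $e^{3a^2/2}(e^{3a^2}-1)\le8a^2=2/\sigma^2$. ∎

### A.2 Proof of Lemma A.2

Consider one coordinate $i$. Let $F$ be a real function of the $s$ observed values of $bx_i$, with unconditional variance $1$. Let $m_j$ and $v_j$ be its mean and variance given $\theta_i=j\Delta$. Then $\sum_jp_jv_j\le1$.

All levels lie in $[-1/2,1/2]$. For one sample, the $\chi^2$ divergence between adjacent levels is therefore at most $\Delta^2/(1-1/4)\le2\Delta^2$. For $s$ samples it is at most $\chi:=e^{2s\Delta^2}-1$. By Cauchy–Schwarz,
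$$(m_j-m_{j-1})^2\le\chi\,v_{j-1}.$$
A second application, with weights $2^{l-j}$, gives for $l\ge1$
$$(m_l-m_0)^2\le2\chi\sum_{j=1}^l2^{l-j}v_{j-1}.$$
Since $\lambda\ge2$, for $j\ge1$ we have $\sum_{l\ge j}p_l2^{l-j}\le2p_j=2e^{-\lambda}p_{j-1}$. Hence
$$\sum_{l\ge1}p_l(m_l-m_0)^2\le4e^{-\lambda}\chi\sum_{j\ge1}p_{j-1}v_{j-1}\le4e^{-\lambda}\chi .$$
The negative levels obey the same bound, so $\operatorname{Var}\mathbb E[F\mid\theta_i]\le8e^{-\lambda}\chi$.

The pairs consisting of $\theta_i$ and the values of $bx_i$ are independent across $i$, and the labels are independent of all of them. Tensorization gives $\rho^2(\theta;z)\le\rho_s^2$. Apply this to each coordinate of $\psi$ in an orthonormal basis and sum. ∎

### A.3 Proof of Lemma A.3

The times $\tau_{r,f}=V_{r,f}e^{\beta\operatorname{err}(f)}$ are independent exponentials with rates $w_f=e^{-\beta\operatorname{err}(f)}$. This gives the law of $f^*$.

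Condition on $(r^*,f^*)$. The winning time $\tau^*$ has mean $1/(2^L\sum_fw_f)$. By memorylessness, each other difference $\tau_{r,f}-\tau^*$ is exponential with rate $w_f$ and independent of $\tau^*$.

On the batch $z$, the pair $(r,f)$ overtakes the true winner only if $\tau_{r,f}-\tau^*\le\tau^*(e^\zeta-1)$, where
$$\zeta=\beta\big[(\operatorname{err}_z-\operatorname{err})(f^*)-(\operatorname{err}_z-\operatorname{err})(f)\big].$$
This has probability at most $w_f\,\mathbb E\tau^*\cdot\mathbb E(e^\zeta-1)_+$.

Hoeffding's lemma gives $\mathbb Ee^{2\zeta}\le e^{2\beta^2/s}$, and Jensen's inequality gives $\mathbb Ee^\zeta\ge1$. Hence $\mathbb E(e^\zeta-1)^2\le e^{2\beta^2/s}-1$. Summing over $f$ and over the $2^{L-k}$ seeds with the given prefix proves the lemma. ∎

### A.4 Proof of Lemma A.4

The sampling error has expected squared Euclidean norm at most $1/q$. Its norm exceeds $\eta/2$ with probability at most $4/(q\eta^2)$. Each coordinate of the noise has variance $4/(qm\mu^2)$. A Gaussian tail bound at $\eta/2$ and a union bound give the second term. ∎

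## Appendix B: Shuffling and the Reuse of Data

We prove Theorem 5.5. By convexity, we may fix the algorithm's coins. Put $M=N/s$ and $\psi_t=\Psi\circ\varphi_t$.

### B.1 Setup

Generate each epoch in two steps. First cut a uniform permutation of the data into blocks $z_1,\dots,z_M$. Then visit the blocks in the order of an independent uniform permutation $\pi$ of $\{1,\dots,M\}$. Within each epoch, the blocks are independent with law $P^s$.

Let $W$ consist of the data and the blocks of all epochs, but not the visiting orders. With $Q$ the law of the fresh run, define
$$\Gamma_t=\mathbb E_W\,\mathrm{KL}\big(P_{Y_{\le t}\mid W}\,\|\,Q_{Y_{\le t}}\big)=I(W;Y_{\le t})+\mathrm{KL}\big(P_{Y_{\le t}}\,\|\,Q_{Y_{\le t}}\big).\tag{5}$$

Let $\nu_t(j)$ be the probability, given $W$ and $Y_{<t}$, that round $t$ uses block $j$ of its epoch. Let $\mathsf u$ be the uniform distribution on the blocks, and put
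$$R_t=\Big\|\frac1M\sum_{j=1}^M\psi_t(z_j)-\mathbb E_{P^s}\psi_t\Big\|.$$
The chain rule and Lemma A.1 give
$$\Gamma_t-\Gamma_{t-1}\le\frac2{\sigma^2}\,\mathbb E\Big\|\sum_j\nu_t(j)\psi_t(z_j)-\mathbb E_{P^s}\psi_t\Big\|^2\le\frac4{\sigma^2}\Big(\mathbb E\|\nu_t-\mathsf u\|_1^2+\mathbb ER_t^2\Big).\tag{6}$$

### B.2 The Next Block Is Nearly Uniform

Fix $W$ and the outputs of earlier epochs, and let round $t$ have position $l$ in its epoch. Let $P_\pi$ be the law of the first $l-1$ outputs of the epoch under the order $\pi$. Let $P_j$ be its average over the orders with $\pi(l)=j$, and let $\bar P$ be its average over all orders.

Write $H^2(A,B)=\int(\sqrt{dA}-\sqrt{dB})^2$. By Cauchy–Schwarz and Bayes' rule,
$$\mathbb E\|\nu_t-\mathsf u\|_1^2\le4\,\mathbb EH^2(\nu_t,\mathsf u)=\frac4M\sum_jH^2(P_j,\bar P).$$

Let $\pi^i$ be $\pi$ with the entries at positions $i$ and $l$ exchanged. If $\pi$ is uniform subject to $\pi(l)=j$, and $i$ is uniform, then $\pi^i$ is a uniform permutation. Joint convexity gives
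$$H^2(P_j,\bar P)\le\max_\pi H^2\Big(P_\pi,\ \frac1M\sum_iP_{\pi^i}\Big).$$

Put $\Lambda_i=dP_{\pi^i}/dP_\pi$. For $i\ge l$ it equals $1$. For $i<l$ it is the ratio of the conditional densities of the $i$-th output, which are Gaussians whose means differ by at most $2a\le1$. Under $P_\pi$, the variables $\Lambda_i-1$ are therefore martingale differences with second moments at most $e-1$.

Since $(\sqrt x-1)^2\le(x-1)^2$, the last squared Hellinger distance is at most $\mathbb E\big(\frac1M\sum_i(\Lambda_i-1)\big)^2\le(e-1)/M$. We conclude that
$$\mathbb E\|\nu_t-\mathsf u\|_1^2\le7/M.\tag{7}$$

### B.3 The Blocks Remain Representative

Suppose first that $\psi_t$ is independent of $W$. Then $\mathbb ER_t\le1/\sqrt M$, and changing one block moves $R_t$ by at most $2/M$. McDiarmid's inequality shows that $X=(\sqrt MR_t-1)_+$ satisfies $\Pr[X>x]\le e^{-x^2/2}$. Since $MR_t^2\le2+2X^2$,
$$\mathbb Ee^{MR_t^2/8}\le e^{1/4}\,\mathbb Ee^{X^2/4}\le2e^{1/4}<e .$$

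In the actual run, $\psi_t$ is determined by $Y_{<t}$. We change measure from the joint law of $(W,Y_{<t})$ to the product of its marginals and use (5):
$$\mathbb ER_t^2\le\frac8M\big(I(W;Y_{<t})+1\big)\le\frac8M(\Gamma_{t-1}+1).\tag{8}$$

### B.4 Multiple Epochs

Substituting (7) and (8) into (6) yields
$$\Gamma_t+2\le\Big(1+\frac{32}{\sigma^2M}\Big)(\Gamma_{t-1}+2).$$
Since $\Gamma_0=0$ and $T=EM$, we get $\Gamma_T\le2(e^{32E/\sigma^2}-1)$. By (5), this proves the theorem for shuffling.

For subsampling, draw new blocks in every round and select one of them uniformly. Then $\nu_t=\mathsf u$, and the rest of the proof is unchanged. ∎

## Appendix C: Lower Bounds

Each argument below bounds the success probability averaged over a prior, so we may fix the learner's coins.

### C.1 Counting Bits

Choose $i$ uniformly, let $x$ be uniform, and set $b=x_i$. Success requires $\mathbb E[x_i\hat f(x)]\ge3/4$. By Bessel's inequality, a classifier meets this condition for at most one $i$. A transcript of pure noise therefore succeeds with probability at most $1/K$.

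The actual transcript has divergence at most $T(ma)^2/2$ from pure noise. By (3), this quantity is at least $2n/3-\ln2\ge n/2$. Using $T=EN/(ms)$ and $E/\sigma^2\le\mu^2$, we obtain
$$\mu^2\,m\,\frac Ns\ge4n.\tag{9}$$

### C.2 The Ladder Prior

Draw $\theta$ from the ladder prior. Let $\mathsf{Win}$ be the event $\mathbb E_{P_\theta}[b\hat f(x)]\ge2\alpha$.

**A learner usually wins.** We have $p_J\ge e^{-\lambda J}/2\ge1/(2\sqrt K)$. Except with probability $e^{-\sqrt K/2}$, some $\theta_i$ equals $4\alpha$, and then hypothesis $i$ has error $1/2-2\alpha$. In that case success implies $\mathsf{Win}$. Every learner thus has
$$\Pr[\mathsf{Win}]\ge1/2.\tag{10}$$

**A classifier independent of $\theta$ rarely wins.** Averaged over $\theta$, one example $(x,b)$ is uniformly distributed. So $\mathbb E_{P_\theta}[bf(x)]$ has mean zero for every fixed $f$. Lemma A.2 with $s=1$ and Chebyshev's inequality give
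$$\Pr[\mathsf{Win}]\le\frac{\rho_1^2}{4\alpha^2}\le\frac{24e^{-\lambda}\Delta^2}{4\alpha^2}\le\frac{1536\,\lambda^2e^{-\lambda}}{n^2}\le\frac{900}{n^2}.\tag{11}$$

**A fresh run barely depends on $\theta$.** Let $m=1$, and let $Q_\theta$ be the fresh run on $P_\theta$ with batch sizes $s_1,\dots,s_T$. Let $\bar Q$ be the run in which every batch is drawn with its own independent copy of $\theta$.

Expand $\mathrm{KL}(\bar Q\|Q_\theta)$ by the chain rule. The history is distributed according to $\bar Q$, so each map $\Psi\circ\varphi_t$ is independent of $\theta$. Lemmas A.1 and A.2 give
$$\mathbb E_\theta\,\mathrm{KL}(\bar Q\|Q_\theta)\le\frac2{\sigma^2}\sum_t\rho_{s_t}^2 .$$
By Pinsker's inequality, Jensen's inequality and (11),
$$\Pr_{\text{fresh}}[\mathsf{Win}]\le\frac{900}{n^2}+\frac1\sigma\Big(\sum_t\rho_{s_t}^2\Big)^{1/2}.\tag{12}$$

**The size of $\rho_s$.** Suppose that $\lambda$ is given by (4) and is at least $2$. Then $2s\Delta^2\le512\,s\alpha^2\lambda^2/n^2\le\lambda/2$, and also $2s\Delta^2\le32\alpha^2s$. Using $e^x-1\le\min\{1,x\}e^x$,
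$$\rho_s^2\le256\,\min\{1,\alpha^2s\}\,e^{-\lambda/2}.\tag{13}$$

### C.3 Batch Clipping

We prove Theorem 5.2. The term $n$ comes from (9). If $\lambda<2$, then $\alpha^2s\ge1$ and the other term is smaller than $n$. So assume $\lambda\ge2$.

For every $\theta$, Theorem 5.5 bounds the divergence from the fresh run by an absolute constant. Apply (3) to the joint laws of $\theta$ and the transcript, and use (10). This gives $\Pr_{\text{fresh}}[\mathsf{Win}]=\Omega(1)$.

Since $T/\sigma^2\le\mu^2N/s$ and $n$ is large, (12) implies $\mu^2(N/s)\rho_s^2=\Omega(1)$. Now (13) proves the theorem. ∎

For the lower bound in Corollary 5.4 there are two cases.

* If $\lambda\le8\ln n$, then $s=\Omega(n^2/(\alpha^2\ln n))$. Multiply this by $N/s=\Omega(n/\mu^2)$.
* If $\lambda>8\ln n$, then Theorem 5.2 gives $N=\Omega(e^{\lambda/2}/(\alpha^2\mu^2))=\Omega(n^4/(\alpha^2\mu^2))$.

### C.4 General Clipping

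We prove the lower bound in Theorem 5.6, with $\lambda$ as in (4). Since $m\le N/s$, inequality (9) gives $N/s\ge2\sqrt n/\mu$. If $\lambda\le16\ln n$, then $s=\Omega(n^2/(\alpha^2\ln n))$ and the claim follows.

Assume $\lambda>16\ln n$. One shuffled epoch is exactly a fresh run $Q_\theta$. Define $\bar Q$ using an independent copy of $\theta$ for each of the $N/s$ tuples $z_{t,h}$.

The total variation distance between $\bar Q$ and $Q_\theta$ is at most the sum, over rounds, of the distances between the conditional laws, averaged over histories from $\bar Q$. Within a round, change the laws of the $m$ tuples one at a time. The other tuples only add an independent vector to $a\varphi_t(z_{t,h})+Z_t$. By Lemmas A.1 and A.2 and Pinsker's inequality, each change costs at most $\rho_s/\sigma\le\mu\rho_s$ on average over $\theta$.

Comparing (10) with (11) gives $N=\Omega(s/(\mu\rho_s))$. We now apply (13).

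* If $\alpha^2s\ge1$, then $N=\Omega(e^{\lambda/4}/(\alpha^2\mu))=\Omega(n^4/(\alpha^2\mu))$.
* If $\alpha^2s<1$, then $\lambda=n/2$ and $N=\Omega(K^{1/8}/(\alpha\mu))$. Since $\alpha\ge K^{-1/16}$, this is $\Omega(K^{1/16}/(\alpha^2\mu))$. ∎

### C.5 Varying Batch Sizes

We prove the lower bound in Theorem 5.7. Take $\lambda=2$, so that $\Delta\le32\alpha/n$. For every $s$ we have $\rho_s^2\le4s\Delta^2$. This is trivial if $4s\Delta^2\ge1$, and otherwise follows from $e^x-1\le1.3x$ on $[0,1/2]$.

One epoch is a fresh run with $\sum_ts_t=N$. Hence (10) and (12) force $\mu^2N\Delta^2=\Omega(1)$. ∎

### C.6 Statistical Queries

We prove Theorem 5.8. Let the oracle answer each query with its expectation averaged over the prior, whenever that answer is within the tolerance. The run that always receives these answers is independent of $\theta$. By Lemma A.2 and Chebyshev's inequality, the actual run differs from it with probability at most $q\rho_s^2/\tau^2$.

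By (10) and (11), $1/2\le900/n^2+q\rho_s^2/\tau^2$. Now apply (13). ∎

## Appendix D: Upper Bounds

All learners use one shuffled epoch with $\sigma=1/\mu$, so their batches are independent. We pad vectors with zeros to a common dimension and ignore the unused coordinates.

### D.1 Fixed Batch Size

We prove Theorem 5.3. Put
$$\beta=8n/\alpha,\qquad v=\beta^2/s,\qquad L=\lceil2v\rceil+10 .$$
Choose $c_0$ large enough that $2^L\le K$ and that, with probability at least $0.9$, all empirical errors of a batch are within $\alpha/4$ of the true errors. For a seed $r$, let $f_r(z)$ be the winning hypothesis of the batch $z$ under the full prefix $r$.

Draw a public uniform hash function $\chi:\mathcal H\to\{1,\dots,10^4\cdot2^L\}$. Each of the following properties holds with probability at least $0.99$ over the public coins.

1. *Some seed is stable:* $\Pr_z[f_{r^*}(z)=f^*]\ge0.9$. Lemma A.3 bounds the average failure probability by $2^{-L}e^v\le2^{-10}$, and Markov's inequality applies.
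2. *All clocks lie in $[K^{-3},K]$.* This is a union bound over at most $K^2$ clocks.
3. *For every $r$, hashing raises the collision probability of $f_r(z)$ by at most $0.01$.* The increases are nonnegative, and their sum over $r$ has expectation at most $10^{-4}$.

Assume all three. By the second, every winner has empirical error within $4n/\beta=\alpha/2$ of the smallest empirical error. A hypothesis that wins under some seed with probability above $0.1$ must win on a batch whose empirical errors are all accurate to $\alpha/4$. Its true error is therefore within $\alpha$ of optimal.

**Finding a stable seed.** Let $\varphi(z)$ have the entry $2^{-L/2}$ at position $(r,\chi(f_r(z)))$ for each $r$, and zeros elsewhere. This is a unit vector. By Lemma A.4, $O(2^LL/\mu^2)$ rounds estimate its mean to accuracy $2^{-L/2}/20$ in every coordinate, with probability at least $0.99$.

Let $\hat r$ be the seed of the largest estimated entry. By the first property, some value of $\chi(f_{\hat r}(z))$ has probability at least $0.8$. By the third, $f_{\hat r}(z)$ has collision probability at least $0.63$. So some hypothesis $\hat f$ wins under $\hat r$ with probability at least $0.63$, and its error is within $\alpha$ of optimal.

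**Voting.** Now let $\varphi(z)$ be the standard basis vector of $\mathbb R^K$ indexed by $f_{\hat r}(z)$. By Lemma A.4, $O(n/\mu^2)$ rounds estimate its mean to accuracy $0.1$ with probability at least $0.99$. The largest entry then identifies $\hat f$.

The total failure probability is at most $0.05$. Finally, $2^LL=O(e^{2v})$ and $2v=128n^2/(\alpha^2s)$. ∎

Taking $s=\lceil512n^2/(\alpha^2\ln n)\rceil$ gives $e^{2v}\le n^{1/4}$ and $N/s=O(n/\mu^2)$. This completes the proof of Corollary 5.4.

### D.2 General Clipping

Keep this value of $s$, and run each of the two phases in a single round, with $q=m$. By Lemma A.4, it suffices to take
$$m=O\left(2^L+\frac{\sqrt{2^LL}+\sqrt n}\mu\right)=O\left(\frac{\sqrt n}\mu\right).$$
Then $N=2ms=O\big(n^{5/2}/(\alpha^2\mu\ln n)\big)$, which completes the proof of Theorem 5.6. ∎

### D.3 Diminishing Batch Sizes

Put $\beta=2n/\alpha$, and let $L$ be the least power of two with $L\ge n$. By Lemma A.3, $f^*$ has excess error above $\alpha$ with probability at most $Ke^{-\beta\alpha}=1/K$. It remains to find $f^*$.

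The learner first decodes the seed $r^*$. Every decoded bit removes half of the competitors and thereby permits smaller batches. There is one stage for each $k\in\{0,1,2,4,\dots,L\}$, and stage $k$ starts with the first $k$ bits of $r^*$ known. It uses $q_k$ batches of size $s_k$, where
$$s_k=\Big\lceil\frac{\beta^2}{\gamma(k+1)}\Big\rceil,\qquad q_k=\Big\lceil\frac{c\,(k+1)}{\mu^2}\Big\rceil,$$
for constants $\gamma$ and $c$ chosen below.

Each batch computes its winner under the known prefix and votes by outputting a standard basis vector. For $k<L$, it votes on the next $\max\{1,k\}$ bits of the seed. For $k=L$, it votes on the hypothesis. In both cases there are at most $e^{k+1}$ options, and the learner takes the one with the largest noisy count.

By dominated convergence, we can fix $\gamma>0$ such that
$$\sum_{k\ge0}2^{-k}\sqrt{e^{2\gamma(k+1)}-1}\le0.01 .$$
By Lemma A.3 and Markov's inequality, the following holds with probability at least $0.97$ over the clocks: in every stage, a batch given the correct prefix finds the true winner with probability at least $2/3$.

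Fix such clocks, and apply Lemma A.4 with $\eta=0.1$. For a large enough constant $c$, stage $k$ fails with probability at most $0.01/(k+1)$ when the earlier stages are correct. These probabilities sum to at most $0.03$ over the stages. The learner therefore succeeds with probability at least $0.94-1/K\ge2/3$.

Each stage uses $q_ks_k=O(n^2/(\alpha^2\mu^2))$ samples, and there are $O(\ln n)$ stages. This completes the proof of Theorem 5.7. ∎
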